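# The limit of cutting planes with bounded coefficients for the Generalized Directed Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The branch-and-cut algorithm of Ávila, Corberán, Plana and Sanchis for the Generalized Directed Rural Postman Problem uses connectivity, parity, K-C and dominance inequalities. We show that, over all instances with $L$ customers, the worst-case ratio between the optimal cost and the resulting bound is $\Theta(L^{1/2})$. Adding all the valid inequalities with integer coefficients of absolute value at most $B$ lowers this ratio to $\Theta(L^{1/3})$ for every $B\ge(3L)^8$, with constants independent of $B$. The lower bound $\Omega(L^{1/3})$ also withstands all inequalities given by sums of cutsets and, for the formulation without service variables, any fixed number of Chvátal–Gomory rounds. The examples are complete directed graphs whose size grows rapidly with $L$ and $B$.

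**Keywords**: Generalized Rural Postman Problem, Close-Enough Arc Routing Problem, integrality gap, cutting planes.

## 1 Introduction

Consider a strongly connected directed graph $G=(V,A)$ with arc costs $c\ge0$, a depot $v_0$, and nonempty arc sets $H_1,\dots,H_L$, one per customer. A walk services customer $j$ if it uses an arc of $H_j$. The Generalized Directed Rural Postman Problem (GDRPP) asks for a cheapest closed walk through the depot that services all the customers. We denote its cost by OPT.

The problem is due to Drexl [7], and Hà et al. [11] solved it by branch-and-cut under the name Close-Enough Arc Routing Problem. Ávila et al. [2] gave two formulations and several new families of inequalities, with which they obtained small gaps at the root node on their test instances. They also suggested that stronger inequalities may exist for their second formulation. We ask how much any such inequalities can achieve in the worst case, in the spirit of Goemans' comparison of inequalities for the Traveling Salesman Problem [10].

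The closest results concern Steiner problems. Halperin et al. [13] found an integrality gap of $\Omega(\log^2L)$ for the Group Steiner Tree Problem with $L$ groups on trees. This carries over to the connectivity relaxation of the GDRPP, and it is the largest published lower bound for that relaxation that we know of. Zosin and Khuller [18] obtained $\Omega(\sqrt L)$ for the Directed Steiner Tree Problem with $L$ terminals, and Li and Laekhanukit [16] obtained a gap polynomial in $|V|$. Their fractional solutions do not satisfy the symmetry equations of a tour. Recently, Belgi and Nutov [3], building on Hajiaghayi and Yun [12], gave an $O(\log^2L)$-approximation for the vertex version of the GDRPP. Its guarantee is relative to OPT rather than to a linear relaxation.

In this work we determine the order of the worst-case ratio between OPT and the bound for two relaxations.

- With all the inequalities of [2], the ratio lies between $\sqrt L/9$ and $10\sqrt L$ for $L\ge27$ (Theorems 1 and 4).
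- With all the valid inequalities having integer coefficients bounded by $B$ as well, it is at least $L^{1/3}/8$ for $L\ge27$ and every $B$ (Theorem 2). It is $O(L^{1/3})$ once $B\ge(3L)^8$ (Theorem 5).

Theorem 2 is the main result. It also covers arbitrary sums of cutsets and all the inequalities obtained by shrinking the graph to at most $B$ vertices. Theorem 3 derives the same order of gap for any fixed Chvátal rank in the formulation without service variables. No bound is placed on $|V|$, and the instances depend on $B$ or on the rank.

## 2 Problem formulation and relaxations

We use the notation of [2]. The arcs of $A_R=H_1\cup\dots\cup H_L$ are called required. The sets $\delta^+(S)$, $\delta^-(S)$ and $A(S)$ contain the arcs leaving, entering and lying inside $S$, and $\delta(S)=\delta^+(S)\cup\delta^-(S)$.

A *solution* is a pair $(x,y)$ in which $x$ counts the traversals made by a closed walk through the depot, and $y\in\{0,1\}^{A_R}$ satisfies $y_a\le x_a$ and $y(H_j)\ge1$ for all $a$ and $j$. An inequality is *valid* if every solution satisfies it. This includes all the inequalities valid for the polyhedron studied in [2].

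The formulation without service variables has the linear relaxation

$$x\ge0,\qquad x(\delta^+(v))=x(\delta^-(v)),\qquad\forall v\in V,\tag{1}$$

$$x(\delta^+(S))\ge1-x(H_j\cap A(V\setminus S)),\qquad\forall S\subseteq V\setminus\{v_0\},\ \forall j.\tag{2}$$

A vector satisfying (1) is a *circulation*. The formulation with service variables has the constraints

$$0\le y_a\le\min\{1,x_a\},\qquad y(H_j)\ge1,\qquad\forall a\in A_R,\ \forall j,\tag{3}$$

$$x(\delta^+(S))\ge1-y(H_j\cap A(V\setminus S)),\qquad\forall S\subseteq V\setminus\{v_0\},\ \forall j,\tag{4}$$

$$x(\delta^+(S))\ge y_a,\qquad\forall S\subseteq V\setminus\{v_0\},\ \forall a\in A_R\cap A(S).\tag{5}$$

To describe the other families, take $D\subseteq A$, $F\subseteq D\cap A_R$, and a set $I$ of customers such that the sets $H_j\cap D$, $j\in I$, are nonempty, pairwise disjoint and disjoint from $F$. Put

$$\nu=|F|+|I|,\qquad\Psi=2y(F)-|F|+\sum_{j\in I}\big(1-2y(H_j\setminus D)\big).$$

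The parity inequalities have $D=\delta(S)$ and $\nu$ odd, and read

$$x(D)\ge\Psi+1.\tag{6}$$

In a K-C inequality, $V$ is partitioned into $M_0,\dots,M_K$ with $K\ge3$, $D$ consists of the arcs between $M_0$ and $M_K$, and $\nu$ is even and, as usual, positive. It reads

$$(K-2)x(D)+\sum_{\{i,l\}\ne\{0,K\}}|i-l|\,x(M_i:M_l)\ge(K-2)\Psi+2\sum_{i=1}^{K-1}\psi_i.\tag{7}$$

Each $\psi_i$ has the form $1$, $y_a$ or $1-y(H_j\setminus A(M_i))$, and we will only use $\psi_i\le1$. When no $y$ variable has a positive coefficient on the right of (6) or (7), there is also a version with $x$ in place of $y$. Finally, the dominance inequalities are $y_a+y_{a'}\le1$ for distinct required arcs such that every $H_j$ containing $a'$ contains $a$.

Let $P$ be the set of points satisfying all these constraints. Given an integer $B\ge1$, we call a valid inequality $\alpha x+\beta y\ge b$ *$B$-simple* if at least one of the following holds:

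**(a)** the entries of $\alpha$ are integers of absolute value at most $B$;

**(b)** $\alpha x=\sum_S\lambda_S\,x(\delta^+(S))$ for some real numbers $\lambda_S\ge0$;

**(c)** $V$ has a partition into at most $B$ classes such that $\alpha_{uv}$ depends only on the classes of $u$ and $v$, and is zero within a class.

Nothing is required of $\beta$ or $b$. Type (c) is the analogue of the local cuts of Applegate et al. [1]. We denote by $P_B$ the set of points of $P$ that satisfy all the $B$-simple inequalities.

A *quasi-metric* is a function $d\ge0$ on ordered pairs that satisfies $d(v,v)=0$ and the triangle inequality. Its *round-trip distance* is $\rho(u,v)=d(u,v)+d(v,u)$, and we write $dx=\sum d(u,v)x_{uv}$. We say that $d$ has *height at most $B$* if it is integer-valued and $\rho\le B$. For a function $\varphi$ on $V$ and an arc $a=(u,v)$, let $\Delta_a\varphi=\varphi(v)-\varphi(u)$.

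**Lemma 1** *Let $x$ be a circulation and $\varphi=\varphi_1-\varphi_2$, where $\Delta_a\varphi_1\le\ell_a$ and $\Delta_a\varphi_2\le\ell_a$ for every arc $a$. Then*

$$\sum_ax_a(\Delta_a\varphi)^+=\sum_ax_a(\Delta_a\varphi)^-\le\ell x.$$

*In particular, this holds with $\ell=d$ and $\varphi=\rho(o,\cdot)$ for any quasi-metric $d$ and vertex $o$.*

**Proof:** For every function $\psi$ on $V$, (1) gives $\sum x_a\Delta_a\psi=0$. This proves the equality. It also proves the inequality, because $(\Delta_a\varphi)^+\le\ell_a-\Delta_a\varphi_2$. For the last claim, take $\varphi_1=d(o,\cdot)$ and $\varphi_2=-d(\cdot,o)$. ♦

## 3 A family of instances

### 3.1 The graph

The instances depend on $L$ and on two integers $r\ge3$ and $n\ge1$. Put $T=4^n$, $N=rT$ and $Z=(\mathbb Z/N\mathbb Z)^L$. Define

$$\pi(i)=\max\{0,\min\{i,\,T,\,3T-i\}\},\qquad i=0,\dots,N-1.$$

As a function on $\mathbb Z/N\mathbb Z$, $\pi$ changes by one unit in $2T$ of its $N$ steps and does not change in the others. It equals $T$ on $[T,2T]$, and its mean is $2T/r$.

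Let $\Omega$ be the family of subsets of $\{1,\dots,L\}$, and let $\omega=2^L$. We work with vectors indexed by $\Omega$. Let $e_C$ be the unit vectors, $\mathbf 1$ their sum, and $\chi_j=\sum_{C\ni j}e_C$. For $z\in Z$, put

$$w(z)=\sum_{j=1}^L\pi(z_j)\chi_j.$$

There is a vertex at each point of $\{0,\dots,LT+\omega+1\}^\Omega$, and the depot is the origin. For each $j$ and each point $u=w(z)$ with $\pi(z_j)=T$, we add a twin vertex $u^j$ at the same position. The arcs $(u,u^j)$ form $H_j$, so the sets $H_j$ are disjoint. The graph is complete, with costs

$$c_{uv}=\max_{C\in\Omega}(u_C-v_C)^+.$$

These costs satisfy the triangle inequality. The required arcs and their reverses are free.

**Lemma 2** $\mathrm{OPT}\ge LT$.

**Proof:** Renumber the customers so that an optimal walk services them in the order $1,\dots,L$, at positions $u(1),\dots,u(L)$. Put $u(0)=u(L+1)=0$ and $C_i=\{1,\dots,i\}$. The cost is at least

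$$\sum_{i=0}^L\big(u(i)_{C_i}-u(i+1)_{C_i}\big)=\sum_{i=1}^L\big(u(i)_{C_i}-u(i)_{C_{i-1}}\big)=LT.\qquad♦$$

### 3.2 Local circulations

We now build a circulation of constant cost near $w(z)$ that can carry a unit of flow in any one of the directions $\chi_j$.

Fix an order on $\Omega$. The *cycle based at $u$* raises the coordinates of $u$ by one unit each, one at a time and in this order, and then returns from $u+\mathbf 1$ to $u$. It costs 1. Let $Q=\{1,\dots,\omega\}^\Omega$ and $Q'=\{0,\dots,\omega\}^\Omega$. Define $x^z$ as $1/|Q|$ times the sum of the incidence vectors of the cycles based at $w(z)+h$, $h\in Q'$. Then

$$cx^z=(1+1/\omega)^\omega<3.$$

Put $\kappa=2|Q|$, which depends only on $L$. For a function $\Phi$ on $Z$, write $\partial_j\Phi(z)=\Phi(z+e_j)-\Phi(z)$, where $e_j$ is the $j$th unit vector of $Z$.

**Lemma 3** *Let $d$ be a quasi-metric on $V$ and $o\in V$. Let $\Phi_o(z)$ be the mean of $\rho(o,w(z)+h)$ over $h\in Q$. Then, for all $z$ and $j$,*

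$$|\Phi_o(z)-\rho(o,w(z))|\le\kappa\,dx^z\qquad\text{and}\qquad|\partial_j\Phi_o(z)|\le dx^z.$$

**Proof:** Write $w=w(z)$. Every arc in the support of $x^z$ has value at least $1/|Q|$.

For $h\in Q$, the arc $(w+h,w+h+e_C)$ lies on the cycle based at $w+h-\sum_{C'<C}e_{C'}$, and hence in the support. The cycle based at $w$ contains $w+\mathbf 1\in w+Q$. Thus $w$ and $w+Q$ lie in one weak component of the support. This component is strongly connected because $x^z$ is a circulation. Following simple paths in both directions gives $\rho(w,w+h)\le\kappa\,dx^z$, which proves the first bound.

For the second, we may assume $w(z+e_j)=w\pm\chi_j$. Let $u\in\{w,w-\chi_j\}$ be the smaller of $w$ and $w(z+e_j)$. For each $h\in Q$, go from $u+h$ to $u+h+\chi_j$ by raising the coordinates $C\ni j$ in order. These paths are arc-disjoint, since an arc determines first $C$ and then $h$. The arc raising $C$ lies on the cycle based at

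$$u+h-\sum_{C'<C,\ j\notin C'}e_{C'}.$$

This point belongs to $w+Q'$, since each coordinate of $w+h$ has been lowered at most once. So the mean incidence vector of the paths is at most $x^z$. Summing the increments of $\rho(o,\cdot)$ along the paths and applying Lemma 1 gives the result. ♦

### 3.3 Connectivity, parity and K-C inequalities

Let $z$ be uniform on $Z$, and let $z^{(j)}$ be uniform among the points with $j$th coordinate $T$. For $a=(u,u^j)\in H_j$, put

$$y_a=\Pr[w(z^{(j)})=u].$$

We define two circulations.

- $x^0$ is the expected incidence vector of the trip $v_0,w(z),v_0$ (empty if $w(z)=v_0$), plus $y_a$ on each required arc $a$ and on its reverse. Its cost is $\mathbb E\sum_j\pi(z_j)=2LT/r$.
- $x^+$ equals 3 on each required arc and on its reverse, and is zero elsewhere. Its cost is zero.

**Lemma 4** *Let $x=x^0+x^++x'$, where $x'$ is a circulation. If $(x,y)$ satisfies* (4), *then $(x,y)\in P$.*

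**Proof:** We have $y(H_j)=1$ and $y_a\le x_a$, so (3) holds, and (2) and (5) follow from (4). A dominance inequality can only involve two arcs of the same $H_j$, so it also holds.

In (6) and (7), $D$ contains at least $\nu$ required arcs. Hence $x(D)\ge3\nu$, whereas $\Psi\le\nu$. This gives (6). It gives (7) because $2(K-1)\le2\nu(K-2)$. The same bounds apply to the versions with $x$ in place of $y$. ♦

**Theorem 1** *For every $L\ge27$, there is an instance with $L$ customers and a point $(x,y)\in P$ such that $0<cx\le9\,\mathrm{OPT}/\sqrt L$.*

**Proof:** Take $r=\lfloor\sqrt{L/3}\rfloor$, choose $n$ with $T\ge2\kappa$, and put $x=x^0+x^++2N\,\mathbb Ex^z$. Then $cx\le(2L/r+6r)T\le9\sqrt L\,T$. By Lemmas 2 and 4, it remains to check (4).

If an arc of $H_j$ lies in $\delta(S)$, then $x^+(\delta^+(S))\ge3$. Otherwise the right-hand side of (4) is $\Pr[w(z^{(j)})\in S]$. Let $d$ be the indicator of $\delta^+(S)$. It is a quasi-metric, and $\rho(v_0,\cdot)$ is the indicator of $S$.

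Obtain $z'$ from $z$ by replacing $z_j$ with an independent uniform integer in $[T,2T)$. Then $w(z')$ has the same distribution as $w(z^{(j)})$, and the distribution of $z'$ is at most $r$ times the uniform one. Moreover,

$$|\Phi_{v_0}(z')-\Phi_{v_0}(z)|\le\sum_{i=0}^{N-1}|\partial_j\Phi_{v_0}(z+ie_j)|.$$

Lemma 3 and $\kappa+r\kappa\le N$ now give

$$\Pr[w(z')\in S]\le\Pr[w(z)\in S]+(N+\kappa+r\kappa)\,\mathbb E[dx^z]\le x(\delta^+(S)).\qquad♦$$

## 4 The lower bound for simple inequalities

At a typical point $z$, only about $L/r$ coordinates affect $w(z)$. We will multiply $x^z$ by the square root of this number. The resulting point is then at least as long as a random diagonal tour of $Z$, in every quasi-metric of bounded height. The true costs escape this comparison because their height grows with $T$.

### 4.1 An inequality on the torus

The next proof combines smoothing on the discrete torus, as in Mendel and Naor [17], with the coarse differentiation of Eskin, Fisher and Whyte [9], in the form used by Lee and Raghavendra [15]. We write $\nabla=(\partial_1,\dots,\partial_L)$.

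**Lemma 5** *Given $L$, $\kappa$ and $B$, there is $n_0$ such that the following holds for all $n\ge n_0$ and all $N$. Let $\rho$ be a pseudometric on $Z=(\mathbb Z/N\mathbb Z)^L$ with values in $\{0,\dots,B\}$. Suppose that $g\ge0$ and $\Phi_o$, $o\in Z$, are functions on $Z$ with*

$$|\Phi_o(z)-\rho(o,z)|\le\kappa g(z),\qquad\|\nabla\Phi_o(z)\|_2\le g(z),\qquad\forall o,z\in Z.$$

*If $z\in Z$, $\varepsilon\in\{-1,1\}^L$ and $M\in\{1,4,\dots,4^{n-1}\}$ are independent and uniform, then*

$$\mathbb E\,\frac{\rho(z,z+M\varepsilon)}M\le2\,\mathbb Eg(z).$$

**Proof:** Put $\bar g=\mathbb Eg(z)$. In this proof, the constants in $O(\cdot)$ depend only on $L$ and $\kappa$. Taking $o=z$ gives $\rho(z,z+e_j)\le(\kappa+1)g(z)+\kappa g(z+e_j)$. Hence

$$\mathbb E\rho(z,z+v)\le(2\kappa+1)\|v\|_1\,\bar g,\qquad\forall v\in\mathbb Z^L.\tag{8}$$

Give two points the same *color* when their distance is zero. Let $\theta$ be uniform on $[0,4L^2)^L$ and independent of the other variables. For fixed $M$, put $\xi=\lfloor M\theta\rfloor$ and $o=z+\xi$. Let $p_M$ be the probability that $z$, $z+M\varepsilon$ and $o$ have three different colors. If two of these points share a color, then $\rho(z,z+M\varepsilon)=|\rho(o,z+M\varepsilon)-\rho(o,z)|$. Therefore

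$$\mathbb E\rho(z,z+M\varepsilon)\le Bp_M+\mathbb E|\rho(o,z+M\varepsilon)-\rho(o,z)|.\tag{9}$$

*Step 1: three colors are rare at most scales.* Let $p(v)=\Pr[\rho(z,z+v)>0]$. This function is even and subadditive. Since $\rho$ is integer-valued, (8) gives $p(v)=O(\|v\|_1\bar g)$.

Call $(z,v)$ *broken* if the color changes at least twice along $z,z+v,\dots,z+4v$. Take the number of changes and subtract one if the two ends have different colors. The result is nonnegative, and it is at least one if $(z,v)$ is broken. Thus

$$\Pr[(z,v)\text{ is broken}]\le4p(v)-p(4v).$$

Suppose that $z$, $z+u$ and $z+v$ have three different colors. We claim that one of

$$(z-2u,\ u),\qquad(z-2u,\ 2u+v),\qquad(z-2v,\ v),\qquad(z-2v,\ u+2v)$$

is broken. Suppose not. The first progression changes color between $z$ and $z+u$, so $z-2u$ has the color of $z$. The second then changes color in its first step, which ends at $z+v$. Its next point, $z+2u+2v$, therefore has the color of $z+v$. In the same way, the last two progressions show that $z+2u+2v$ has the color of $z+u$, a contradiction.

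Apply the claim with $u=M\varepsilon$ and $v=\lfloor M\theta\rfloor$. For fixed $\varepsilon$ and $\theta$, let $a_M$ be any one of the four expressions $u$, $2u+v$, $v$, $u+2v$. Since $\|a_{4M}-4a_M\|_1\le6L$, summing over $M=1,4,\dots,4^{n-1}$ gives

$$\sum_M\frac{4p(a_M)-p(4a_M)}M\le4\sum_M\Big(\frac{p(a_M)}M-\frac{p(a_{4M})}{4M}\Big)+O(\bar g)\le4p(a_1)+O(\bar g)=O(\bar g).$$

Adding the four bounds and averaging over $\varepsilon$ and $\theta$, we obtain

$$\sum_Mp_M/M=O(\bar g).\tag{10}$$

*Step 2: smoothing.* Put $R=8L^2$. For a function $\Phi$ on $Z$, let $\widetilde\Phi(z)$ be the mean of $\Phi(z+\eta)$ over $\eta\in\{0,\dots,R-1\}^L$. Then $\|\nabla\widetilde\Phi_{o'}(z)\|_2\le\widetilde g(z)$ for every $o'\in Z$. Also, $|\widetilde\Phi_{o'}(z)-\rho(o',z)|$ is at most the mean of $\kappa g(z+\eta)+\rho(z,z+\eta)$. By (8),

$$\mathbb E\max_{o'}|\widetilde\Phi_{o'}(z)-\rho(o',z)|=O(\bar g).\tag{11}$$

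The second difference $\partial_i\partial_j\widetilde\Phi_{o'}(z)$ is $1/R$ times the mean of $\partial_j\Phi_{o'}(z+\eta+Re_i)-\partial_j\Phi_{o'}(z+\eta)$ over the $\eta$ with $\eta_i=0$. Hence $\mathbb E\max_{o'}|\partial_i\partial_j\widetilde\Phi_{o'}(z)|\le2\bar g/R$.

Changing one coordinate at a time expresses $\widetilde\Phi_{o'}(z+\varepsilon)-\widetilde\Phi_{o'}(z)$ as a sum of $L$ terms $\varepsilon_j\partial_j\widetilde\Phi_{o'}$, each evaluated at most $L$ unit steps from $z$. It follows that

$$\mathbb E\max_{o'}\big|\widetilde\Phi_{o'}(z+\varepsilon)-\widetilde\Phi_{o'}(z)-\langle\varepsilon,\nabla\widetilde\Phi_{o'}(z)\rangle\big|\le2L^2\bar g/R=\bar g/4.\tag{12}$$

*Step 3: random signs.* Fix $M$ and an integer $0\le k<M$. The point $z'=z+k\varepsilon$ is uniform and independent of $(\varepsilon,\xi)$, and $o=z'+\xi-k\varepsilon$. The vector $\xi$ is uniform on a box of side $4L^2M$. So, given $\varepsilon$, the distributions of $\xi-k\varepsilon$ and $\xi$ are at total variation distance at most $1/(4L)$. Since $|\langle\varepsilon,\nabla\widetilde\Phi_{o'}(z')\rangle|\le\sqrt L\,\widetilde g(z')$ for all $o'$,

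$$\mathbb E|\langle\varepsilon,\nabla\widetilde\Phi_o(z')\rangle|\le\mathbb E|\langle\varepsilon,\nabla\widetilde\Phi_{z'+\xi}(z')\rangle|+\bar g/4\le5\bar g/4.\tag{13}$$

The last step uses that $\varepsilon$ is independent of $(z',\xi)$ and that $\mathbb E|\langle\varepsilon,a\rangle|\le\|a\|_2$ for a fixed vector $a$.

Use (11) at both ends of the segment from $z$ to $z+M\varepsilon$, and (12) and (13) on each of its $M$ steps. Then (9) becomes

$$\frac{\mathbb E\rho(z,z+M\varepsilon)}M\le\frac{Bp_M+O(\bar g)}M+\frac32\bar g.$$

By (10), the mean of the right-hand side over the $n$ values of $M$ is at most $(3/2+O(B/n))\bar g$. This is at most $2\bar g$ for large $n$. ♦

### 4.2 Simple inequalities

**Theorem 2** *For every $L\ge27$ and every $B\ge1$, there is an instance with $L$ customers and a point $(x,y)\in P_B$ such that $0<cx\le8\,\mathrm{OPT}/L^{1/3}$.*

**Proof:** The quasi-metrics on a finite set form a rational polyhedral cone. We can therefore choose $B'\ge2B$ such that every quasi-metric on at most $B$ points is a nonnegative combination of quasi-metrics of height at most $B'$. Take $r=\lfloor L^{1/3}\rfloor$, and take $n$ as in Lemma 5 for $L$, $\kappa$ and $B'$.

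Let $\mu(z)$ be the number of indices $j$ with $\pi(z_j+1)\ne\pi(z_j)$, so that $\mathbb E\mu(z)=2L/r$. With $x^0$, $x^+$ and $y$ as in Section 3.3, put

$$x'=N\,\mathbb E\big[\sqrt{1+\mu(z)}\;x^z\big],\qquad x=x^0+x^++x'.$$

By Jensen's inequality and $\frac34L^{1/3}\le r\le L^{1/3}$,

$$cx\le\Big(\frac{2L}r+3r\sqrt{1+\frac{2L}r}\Big)T\le\Big(\frac83+3\sqrt3\Big)L^{2/3}T\le8L^{2/3}T.$$

Lemma 2 gives the claimed bound on the cost. We now prove that $(x,y)\in P_B$.

*A random solution.* Draw $z,\varepsilon,M$ as in Lemma 5. Let $\Gamma$ be the closed walk through the vertices $w(z+kM\varepsilon)$, $k=0,\dots,N/M$, omitting steps that do not move. For each $j$, exactly one $k<N/M$ puts the $j$th coordinate of $z+kM\varepsilon$ in $[T,T+M)$. At the corresponding vertex $u$, make the detour $u,u^j,u$ and mark $(u,u^j)$ as serviced. Adding the trip from the depot to $w(z)$ and back gives a solution.

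The index $k$ chosen for customer $j$ depends only on $M$, $z_j$ and $\varepsilon_j$. The other coordinates of $z+kM\varepsilon$ are thus independent and uniform, and $u$ has the distribution of $w(z^{(j)})$. So the expectation of this solution is $(x^0+\bar x,y)$, where $\bar x$ is the expected vector of traversals of $\Gamma$.

*Comparison of lengths.* Let $d$ be a quasi-metric of height at most $B'$. At most $\mu(z)$ entries of $\nabla\Phi_o(z)$ are nonzero. By Lemma 3, Lemma 5 therefore applies to the pseudometric $\rho(w(\cdot),w(\cdot))$ with $g(z)=\sqrt{1+\mu(z)}\,dx^z$. The pair $(z,z+M\varepsilon)$ has the same distribution as its reverse, so

$$d\bar x=\frac N2\,\mathbb E\,\frac{\rho(w(z),w(z+M\varepsilon))}M\le N\,\mathbb Eg(z)=dx'.\tag{14}$$

Neither $\bar x$ nor $x'$ depends on $d$. Hence (14) also holds for all nonnegative combinations of such quasi-metrics.

*The three types.* Let $\alpha x+\beta y\ge b$ be $B$-simple. The indicator of $\delta^+(S)$ has height at most 1. For type (b), (14) therefore gives

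$$b\le\alpha x^0+\alpha\bar x+\beta y\le\alpha x+\beta y.$$

For types (a) and (c), note that every cycle has nonnegative $\alpha$-length, because a solution can go round it arbitrarily often. Shortest-path distances $d_\alpha$ with respect to $\alpha$ thus exist, and

$$d(u,v)=d_\alpha(v_0,u)+d_\alpha(u,v)-d_\alpha(v_0,v)$$

is a quasi-metric. For type (a), it has height at most $2B$. For type (c), it is induced by a quasi-metric on the classes. In both cases (14) holds for $d$.

Replace each arc of $\Gamma$ by an $\alpha$-shortest path. We still have a solution, with the same marked arcs, and the $\alpha$-length of the new closed walk is the $d$-length of $\Gamma$. Taking expectations,

$$b\le\alpha x^0+d\bar x+\beta y\le\alpha x^0+dx'+\beta y\le\alpha x+\beta y.$$

The last step uses $dx'\le\alpha x'$ and $\alpha x^+\ge0$, which hold because $x'$ and $x^+$ are circulations.

Finally, inequalities (4) are of type (b), so $(x,y)\in P$ by Lemma 4. ♦

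### 4.3 Chvátal–Gomory cuts

Let $R_0$ be the polyhedron defined by (1) and (2). Let $R_{i+1}$ be defined by all the inequalities $\alpha x\ge\lceil b\rceil$ such that $\alpha$ is integer and $\alpha x\ge b$ holds on $R_i$. We treat small and large right-hand sides separately, as Bienstock and Zuckerberg [4] do for covering problems.

**Theorem 3** *For every $L\ge27$ and $k\ge1$, there is an instance with $L$ customers in which $R_k$ contains a point of positive cost at most $16\,\mathrm{OPT}/L^{1/3}$.*

**Proof:** Let $(x^*,y^*)$ be given by Theorem 2 with $B=2k$, and put $\lambda_i=(1+1/B)^i$. Since $\lambda_k<2$, it suffices to show that $\lambda_ix^*\in R_i$ for all $i$. This is true for $i=0$. Assume it for $i$, and consider an inequality $\alpha x\ge\lceil b\rceil$ defining $R_{i+1}$. It is valid for the GDRPP.

If $b\ge B$, then $\lambda_{i+1}\alpha x^*\ge(1+1/B)b\ge\lceil b\rceil$.

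If $b<B$, put $\alpha'_{uv}=\alpha_{uv}+d_\alpha(v_0,u)-d_\alpha(v_0,v)$. This vector is integer and nonnegative, and it agrees with $\alpha$ on circulations. Let $\alpha''_a=\min\{\alpha'_a,B\}$. The inequality $\alpha''x\ge\lceil b\rceil$ is valid, since a solution using a truncated arc has left-hand side at least $B$. It is of type (a), and so $\lambda_{i+1}\alpha x^*\ge\alpha''x^*\ge\lceil b\rceil$. ♦

## 5 Matching upper bounds

### 5.1 Basic properties

In this section the instance is arbitrary, $x$ satisfies (1) and (2), and $\zeta$ is any number greater than $cx$.

Subdivide each arc $a$ by a midpoint, giving both halves cost $c_a/2$ and value $x_a$. Let $V_j$ be the set of midpoints of the arcs in $H_j$. A walk in the new graph services $j$ if it meets $V_j$. For every vertex set $S$ with $V_j\subseteq S$ and $v_0\notin S$,

$$x(\delta^-(S))\ge1.\tag{15}$$

Indeed, an original arc with exactly one end in $S$ has one half in $\delta(S)$, and an arc of $H_j$ with neither end in $S$ has both halves there. So (1) and (2) give $x(\delta(S))\ge2$. From now on we work in the subdivided graph.

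For a nonempty set $J$ of customers, let $t(J)$ be the least cost per serviced customer of $J$ among the closed walks through the depot. Suppose that $t(J)\le\gamma\zeta|J|^{-\eta}$ for all $J$, where $0<\eta<1$. Repeatedly choosing a best walk for the customers not yet serviced gives

$$\mathrm{OPT}\le\gamma\zeta\sum_{k=1}^Lk^{-\eta}\le\frac{\gamma}{1-\eta}\,L^{1-\eta}\zeta.\tag{16}$$

It therefore suffices to bound $t(J)$. Fix $J$ with $t(J)>0$, and put

$$k=|J|,\qquad s=t(J)/2,\qquad q=\zeta/s.$$

For $C\subseteq J$, let $W_C(v)$ be the minimum, over the walks from $v_0$ to $v$, of the cost minus $s$ times the number of customers of $C$ serviced. Then $W_C(v_0)=0$ and $\Delta_aW_C\le c_a$. Moreover, for $j\in C$,

$$0\le W_{C\setminus\{j\}}(v)-W_C(v)\le s,\quad\text{with value }s\text{ if }v\in V_j.\tag{17}$$

**Lemma 6** *There is a vertex set $X_0$ with $v_0\notin X_0$ and $x(\delta^-(X_0))\le1/4$ such that, for all $v\notin X_0$ and $C\subseteq J$, the difference in* (17) *is positive for at most $4q$ indices $j\in C$.*

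**Proof:** Let $d$ be the shortest-path distance for $c$, and let $S_\theta=\{v:\rho(v_0,v)>\theta\}$. By Lemma 1, $\int_0^{4\zeta}x(\delta^-(S_\theta))\,d\theta\le\zeta$. Choose $\theta\in[0,4\zeta]$ with $x(\delta^-(S_\theta))\le1/4$, and put $X_0=S_\theta$.

Let $v\notin X_0$, and take a walk attaining $W_C(v)$. Suppose it has cost $\ell$ and services $i$ customers of $C$. Comparing it with a shortest path gives $\ell-si\le d(v_0,v)$. Closing it with a shortest path gives $2si\le\ell+d(v,v_0)$. Hence $si\le\rho(v_0,v)\le4\zeta$. The difference in (17) is zero for every customer that this walk does not service. ♦

### 5.2 Connectivity inequalities

**Theorem 4** *If $x$ satisfies* (1) *and* (2), *then $\mathrm{OPT}\le10\sqrt L\,cx$.*

**Proof:** For $j\in J$, let $\varphi_j$ equal $s$ on $X_0$ and $W_{J\setminus\{j\}}-W_J$ elsewhere. It takes values in $[0,s]$, vanishes at the depot, and equals $s$ on $V_j$. Integrating (15) over its upper level sets gives $\sum_ax_a(\Delta_a\varphi_j)^+\ge s$.

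The arcs entering $X_0$ contribute at most $s/4$ to this sum, and those starting in $X_0$ contribute nothing. On any other arc $a$ we have $(\Delta_a\varphi_j)^+\le c_a-\Delta_aW_J$, and by Lemma 6 the left-hand side is positive for at most $4q$ indices $j$. Summing over $j$,

$$\tfrac34ks\le4q\sum_ax_a(c_a-\Delta_aW_J)\le4q\zeta.$$

Thus $q\ge\sqrt{3k}/4$ and $t(J)=2\zeta/q\le5\zeta/\sqrt k$. Apply (16) and let $\zeta$ decrease to $cx$. ♦

### 5.3 Inequalities with polynomial coefficients

The new inequalities label each vertex with a function and use the $L_1$ distances between labels as coefficients. We follow the customers through the linear part of these labels, an idea suggested by the use of the Steiner point in convex body chasing [6]. Validity rests on the following chaining estimate.

**Lemma 7** *On a finite probability space, let $\varepsilon_1,\dots,\varepsilon_k$ satisfy $\mathbb E(\sum_ja_j\varepsilon_j)^6\le16\|a\|_2^6$ for all $a\in\mathbb R^k$. Let $g_0=0,g_1,\dots,g_l$ be random variables with $\mathbb Eg_i^2\le\sigma^2$, where $\sigma>0$. Then*

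$$\sum_{j=1}^k\max_i\big(\mathbb E[g_i\varepsilon_j]\big)^2\le400\,\sigma\sum_{i=1}^l\mathbb E|g_i-g_{i-1}|.$$

**Proof:** For a random variable $g$, let $\widehat g=(\mathbb E[g\varepsilon_j])_j$. By duality and Hölder's inequality,

$$\|\widehat g\|_2\le16^{1/6}\|g\|_{L_{6/5}}\le2^{2/3}\|g\|_{L_1}^{2/3}\|g\|_{L_2}^{1/3}.\tag{18}$$

Let $\Lambda=\sum_i\mathbb E|g_i-g_{i-1}|$. Join the $g_i$ by segments to obtain a curve $g(\tau)$, $0\le\tau\le\Lambda$, parametrized by $L_1$ length. Its $L_2$ norm is at most $\sigma$ throughout. The *grid of level $p\ge0$* consists of the multiples of $\lambda_p=2^{-p}\sigma$ in $[0,\Lambda]$.

Define nonnegative vectors $U_p\in\mathbb R^k$ as follows. Let $U_{0j}^2$ be the sum of $\widehat g(\tau)_j^2$ over the grid of level 0. For $p\ge1$, let $U_{pj}^2$ be the sum of the squared increments of $\widehat g(\tau)_j$ between consecutive points of the grid of level $p$. Since $g(0)=0$, (18) gives

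$$\|U_0\|_2^2\le4\sigma\Lambda,\qquad\|U_p\|_2^2\le\frac\Lambda{\lambda_p}\,4\lambda_p^{4/3}\sigma^{2/3}=4\sigma\Lambda\,2^{-p/3}.$$

Round any $\tau$ down to the successive grids. The resulting points converge to $\tau$, and the point at level $p\ge1$ either equals the previous one or lies $\lambda_p$ after it. Hence $|\widehat g(\tau)_j|\le\sum_pU_{pj}$. The claim follows from

$$\sum_p\|U_p\|_2\le\frac{2\sqrt{\sigma\Lambda}}{1-2^{-1/6}}\le20\sqrt{\sigma\Lambda}.\qquad♦$$

**Theorem 5** *Suppose that $x$ satisfies* (1), (2) *and every valid inequality $\alpha x\ge b$ with integer coefficients $0\le\alpha_a\le(3L)^8$. Then $\mathrm{OPT}\le21000\,L^{1/3}\,cx$.*

**Proof:** We will show that $q\ge k^{2/3}/3500$. Then $t(J)\le7000\,\zeta k^{-2/3}$, and the theorem follows from (16). We may assume $q\le k$, and the proof of Theorem 4 gives $q\ge1/4$.

*Labels.* Let $C$ be a uniform subset of $J$, and let $\varepsilon_j$ be $1$ if $j\in C$ and $-1$ otherwise. For $\xi\in[0,1)$, define

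$$f_v(C)=\Big\lfloor\frac{W_\emptyset(v)-W_C(v)}s+\xi\Big\rfloor\in\{0,\dots,k\}.$$

Note that $f_{v_0}=0$. For real $a$ and $a'$, the mean of $|\lfloor a+\xi\rfloor-\lfloor a'+\xi\rfloor|$ over $\xi$ is $|a-a'|$. By Lemma 1, we can therefore fix $\xi$ so that

$$\sum_{(u,v)}x_{uv}\,\mathbb E|f_u-f_v|\le2q.\tag{19}$$

By (17), $f_v(C)-f_v(C\setminus\{j\})\in\{0,1\}$ for $j\in C$, and this difference is always 1 if $v\in V_j$. So $\mathbb E[f_v\varepsilon_j]=1/2$ for $v\in V_j$. For $v\notin X_0$, the Efron–Stein inequality [8] (see also [5]) and Lemma 6 give

$$\operatorname{Var}f_v\le\tfrac12\,\mathbb E\sum_{j\in C}\big(f_v(C)-f_v(C\setminus\{j\})\big)^2\le2q.$$

*Sampling.* Draw $m=1280k^7$ independent copies of $C$, and let $\mathbb E'$ be the mean over this sample. By Hoeffding's inequality [14], for a variable whose range has length $\ell$, the sample mean differs from the true mean by more than $\eta$ with probability at most $2\exp(-2m\eta^2/\ell^2)$. This is at most $2e^{-10k}$ when $\ell/\eta\le16k^3$.

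Let $X_1$ be the set of vertices $v$ that violate at least one of the $k+1$ conditions

$$\mathbb E'(f_v-\mathbb Ef_v)^2\le\operatorname{Var}f_v+\tfrac12,\qquad\big|\mathbb E'[f_v\varepsilon_j]-\mathbb E[f_v\varepsilon_j]\big|\le\tfrac18\quad(j\in J).$$

The depot is not in $X_1$. An arc entering $X_1$ has different labels at its ends, and by (19) the arcs with different labels have total value at most $2^{k+1}k$. The expectation of $x(\delta^-(X_1))$ is thus at most $2^{k+2}k(k+1)e^{-10k}<1/1000$. By Markov's inequality and a union bound, we can fix a sample with the following three properties:

- $x(\delta^-(X_1))\le1/4$;
- $\sum x_{uv}\,\mathbb E'|f_u-f_v|\le4q$;
- $|\mathbb E'\prod_{j\in I}\varepsilon_j|\le1/(8k^3)$ for every nonempty $I\subseteq J$.

Expanding the sixth power, the last property gives

$$\mathbb E'\Big(\sum_ja_j\varepsilon_j\Big)^6\le15\|a\|_2^6+\frac{\|a\|_1^6}{8k^3}\le16\|a\|_2^6.$$

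So Lemma 7 applies on the sample.

*The inequality.* Put $X=X_0\cup X_1$ and $b=\lceil mk/(25600\sqrt q)\rceil$, so that $b\le mk$. We claim that

$$\sum_{(u,v)}m\,\mathbb E'|f_u-f_v|\;x_{uv}+b\,x(\delta^-(X))\ge b\tag{20}$$

is valid. A solution that enters $X$ clearly satisfies it. Along a solution that avoids $X$, consider the variables $g_v=f_v-\mathbb E'f_v$. They start at zero and satisfy

$$\mathbb E'g_v^2\le2q+\tfrac12\le4q,\qquad\mathbb E'|g_u-g_v|\le2\,\mathbb E'|f_u-f_v|.$$

For each $j\in J$, the solution visits some $v\in V_j$, where

$$\mathbb E'[g_v\varepsilon_j]\ge\frac12-\frac18-\frac k{8k^3}\ge\frac14.$$

Lemma 7 with $\sigma=2\sqrt q$ gives $k/16\le1600\sqrt q\,\sum\mathbb E'|f_u-f_v|$, where the sum runs over the arcs traversed, with multiplicity. This proves (20).

In the original graph, the coefficient of an arc in (20) is the sum of those of its two halves. It is a nonnegative integer not exceeding $4mk=5120k^8\le(3L)^8$. Our point $x$ therefore satisfies (20), which gives $b\le4qm+b/2$. Hence $k\le204800\,q^{3/2}$, and so $q\ge k^{2/3}/3500$. ♦

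## 6 Conclusions

We have determined the order of the worst-case gap of two relaxations of the GDRPP as a function of the number of customers. The relaxation of Ávila et al. has ratio $\Theta(L^{1/2})$, the same order as the connectivity relaxation alone. Inequalities with polynomially bounded coefficients reduce it to $\Theta(L^{1/3})$, and no coefficient bound that depends only on $L$ reduces the order further.

Our examples are very large complete graphs with some free arcs, so they do not conflict with the small gaps observed on the benchmark instances. We have not optimized the constants, and we do not give an efficient separation algorithm for inequalities (20). Finding such an algorithm, and determining the corresponding ratios on planar networks, are natural next questions.
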